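\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Csp}{C^{\rm sp}}
\begin{document}

\title{Rescaled spectra determine the neural complexity of every nonsingular Gaussian system within a sharp factor 3/2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The neural complexity $C$ of Tononi, Sporns and Edelman averages entropies over all the subsystems of a network. We prove that every Gaussian system with nonsingular covariance satisfies $\frac23C^*\le C\le C^*$, and that both constants are optimal. Here $C^*$ is an integral of sums over the covariance eigenvalues, each sum being minimized over rescalings of the node activities, which is a convex problem. When all nodes are equivalent, $C^*$ reduces to a closed expression $\Csp$ in the eigenvalues, and on this class no function of the eigenvalues has a better worst-case factor. In general $C\le\Csp$, and the ratio tends to one if an explicit localization index tends to zero, uniformly in size and conditioning. At bounded condition number the converse also holds. Hence random eigenvectors asymptotically maximize complexity at any given spectrum. For discrete-time linear dynamics on undirected graphs with large and nearly equal degrees, the adjacency spectrum gives $C$ asymptotically at every stable coupling. For the same dynamics on small-world graphs with independent links, degree $\ln n\ll J\ll n$ and a fixed stability margin, the leading term of $C$ decreases strictly under rewiring.
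\end{abstract}
\maketitle

\section{INTRODUCTION}

A recurring aim in the statistical physics of networks is to predict the collective behaviour of a system from its wiring \cite{AB}. For the brain, a standard summary of this behaviour is the neural complexity $C$ \cite{TSE}, which was designed to detect the coexistence of segregation and integration. Numerical selection of graphs for high complexity suggested that it reflects specific architectures \cite{STE}. Its definition, however, involves the entropies of all $2^n$ subsystems of $n$ nodes, and this hides the features of the network to which it responds.

De Lucia, Bottaccio, Montuori and Pietronero \cite{DL} proposed that, for Gaussian dynamics, complexity can be read from eigenvalue spectra, and thus from counts of closed walks. They derived a fourth-order approximation and tested it on small-world graphs. Barnett, Buckley and Bullock \cite{BBB} observed that this calculation lets each subsystem evolve in isolation, and they obtained motif expansions for the original definition. Both approaches need weak coupling.

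Other work has addressed the size of $C$ or its numerical estimation. Random constructions nearly maximize it for discrete variables \cite{BZ}, and a surrogate that correlates well with it in simulations is known \cite{Ros}. Averages over subsystems can also be sampled, and for nonnegative submodular functions the uniform average has recently been derandomized \cite{AUV}. We know of no earlier formula in terms of spectra whose relative error is controlled for all Gaussian systems.

Here we obtain such a formula. Let $\lambda_1,\dots,\lambda_n>0$ be the eigenvalues of the covariance and set
\begin{equation}\label{sp}
\Csp=\frac{n+1}{8n}\sum_{a,b=1}^n\left[\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b}\,\ln\frac{\lambda_a}{\lambda_b}-2\right],
\end{equation}
where the terms with $\lambda_a=\lambda_b$ are zero. For a Gaussian system whose nodes are all equivalent we prove $\frac23\Csp\le C\le\Csp$, at any size and any coupling. The same two bounds hold for \emph{every} nonsingular Gaussian system once $\Csp$ is replaced by a version $C^*$ in which the activities are optimally rescaled (Theorem 1). We then give a condition under which (\ref{sp}) is asymptotically exact, with no stability margin required (Theorem 2). Finally we verify it for undirected graphs with large and nearly equal degrees.

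Several ingredients come from other fields. The upper bound is a constrained annealed average in the sense of Morita, and it is related to the coherent potential approximation \cite{Mor}. The optimal rescaling is of the type used by Forster and by Gurvits \cite{For}. Comparisons between independent and correlated sampling are known in optimization as correlation gaps \cite{CCPV}. Random submatrices of matrices with flat eigenvectors are known to follow the laws of free probability \cite{Free}, and Theorem 2 is a statement of this kind with a uniform relative error. The main new step is the identity (\ref{identity}), which gives the sharp lower bound.

\section{DYNAMICS, COVARIANCE AND COMPLEXITY}

Let $A$ be the adjacency matrix of a simple undirected graph on $V=\{1,\dots,n\}$, $n\ge2$. The activities follow
\begin{equation}\label{dyn}
\mathbf X(t+1)=gA\,\mathbf X(t)+\mathbf R(t),
\end{equation}
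where $\mathbf R$ is Gaussian white noise of unit variance. Reference \cite{DL} takes $g=1/n$. We allow every stable coupling, $0<g\|A\|_{\rm op}<1$. The stationary covariance is then
\begin{equation}\label{cov}
\Sigma=(I-g^2A^2)^{-1}.
\end{equation}
Sections III and IV use only that $\Sigma$ is positive definite. They therefore also cover directed, weighted and continuous-time Gaussian networks.

Write $\Sigma_S$ for the principal submatrix on $S\subseteq V$, and put $\ell(S)=\ln\det\Sigma_S$, with $\ell(\emptyset)=0$. The entropy of the marginal on $S$ is $H(\mathbf X_S)=\frac12[\,|S|\ln(2\pi e)+\ell(S)]$. We use the original definition \cite{TSE},
\begin{equation}
C=\sum_{k=1}^{n-1}\Big[\langle H(\mathbf X_S)\rangle_{|S|=k}-\frac kn H(\mathbf X)\Big].
\end{equation}

Let $\mu_p$ be the law of a set $S$ that contains each node independently with probability $p$, and let $\E_p$ be its expectation. If $p$ is uniform on $[0,1]$, then $|S|$ is uniform on $\{0,\dots,n\}$. Hence, as in \cite{BZ},
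\begin{equation}\label{G}
C=\frac{n+1}2\int_0^1G(p)\,dp,\qquad G(p)=\E_p\,\ell(S)-p\,\ell(V).
\end{equation}
The function $G$ does not change under $\Sigma\to D\Sigma D$ with $D$ positive and diagonal. By Jacobi's identity $\det(\Sigma^{-1})_S=\det\Sigma_{V\setminus S}/\det\Sigma$, the substitution $\Sigma\to\Sigma^{-1}$ turns $G(p)$ into $G(1-p)$.

\section{CONNECTION WITH THE SPECTRUM}

For $0<p<1$ put $\varphi_p(\lambda)=\ln(1-p+p\lambda)-p\ln\lambda$, which is nonnegative by concavity of the logarithm. Define
\begin{equation}\label{U}
U(p)=\min_D\ \tr\varphi_p(D\Sigma D),\qquad C^*=\frac{n+1}2\int_0^1U(p)\,dp,
\end{equation}
where $D$ ranges over positive diagonal matrices. Let $U_0(p)$ be the minimum over multiples of the identity only. Since $0\le U\le U_0\le\tr\varphi_p(\Sigma)$, both functions tend to zero at $p=0$ and at $p=1$.

We parametrize the rescalings by $h\in\mathbb R^n$ and write
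\[
L_{ij}=e^{(h_i+h_j)/2}\,\Sigma_{ij},\qquad K=L(I+L)^{-1},\qquad Z(h)=\ln\det(I+L)=\ln\sum_Se^{\sum_{i\in S}h_i}\det\Sigma_S .
\]
The eigenvalues of $K$ lie in $(0,1)$. The probability law $\nu_K(S)=\det L_S/\det(I+L)$ is the determinantal measure with kernel $K$ \cite{Lyo}. Differentiation gives
\begin{equation}\label{der}
\nu_K(i\in S)=\frac{\partial Z}{\partial h_i}=K_{ii},\qquad \frac{\partial K_{ii}}{\partial h_j}=\delta_{ij}K_{ii}-K_{ij}^2 .
\end{equation}
Substituting $D\Sigma D=(1-p)L/p$, we find
\begin{equation}\label{KL}
\begin{split}
\tr\varphi_p(D\Sigma D)&=Z(h)-p\sum_ih_i-p\,\ell(V)+n[p\ln p+(1-p)\ln(1-p)]\\
&=G(p)+\mathcal D(\mu_p\|\nu_K),
\end{split}
\end{equation}
where $\mathcal D\ge0$ is the relative entropy. Thus $G\le U$, and so $C\le C^*$.

\medskip
\emph{The optimal rescaling.} The Hessian of $Z$ is the covariance of a law with full support on $\{0,1\}^n$, so it is positive definite. Also $Z(h)\ge\sum_i\max(h_i,0)+\min_S\ell(S)$, so (\ref{KL}) tends to infinity with $|h|$. There is therefore a unique minimizer $h(p)$. It is smooth in $p$ and is characterized by $K_{ii}=p$ for all $i$. Differentiating this condition gives
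\begin{equation}\label{hprime}
p(1-p)\,h_i'-\sum_{j\ne i}K_{ij}^2\,h_j'=1 .
\end{equation}
Since $K-K^2$ is positive definite, $\sum_{j\ne i}K_{ij}^2<p(1-p)$. At an index where $h_i'$ is smallest, (\ref{hprime}) gives $[p(1-p)-\sum_{j\neq i}K_{ij}^2]\,h_i'\ge1$. Hence all the $h_j'$ are positive, and then (\ref{hprime}) gives $h_i'\ge1/[p(1-p)]$. Each $h_i(p)$ thus increases from $-\infty$ to $+\infty$.

At the minimizer, (\ref{KL}) yields $U'=-\sum_ih_i-\ell(V)+n\ln[p/(1-p)]$. Summing (\ref{hprime}) over $i$, we get
\[
-p(1-p)\,U''=p(1-p)\sum_ih_i'-n=\sum_{i\ne j}K_{ij}^2\,h_i' ,
\]
where the last sum is over ordered pairs. So $U$ is concave. Being nonnegative, it satisfies $|p(1-p)U'|\le U$. Two integrations by parts then leave no boundary terms, and
\begin{equation}\label{W}
\int_0^1U\,dp=-\frac12\int_0^1p(1-p)U''\,dp=\frac{\mathcal W}2,\qquad \mathcal W=\int\sum_{i\ne j}K_{ij}^2\,dh_i ,
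\end{equation}
the last integral being taken along the path of minimizers. Therefore $C^*=(n+1)\mathcal W/4$.

\medskip
\emph{The lower bound.} We now express $C$ itself as an integral along this path. Consider any smooth path on which every $h_i$ increases from $-\infty$ to $+\infty$. Hold $p$ fixed, independently of the position on the path, and set
\begin{equation}\label{Phi}
\Phi_p(h)=\E_p\ln\det(I+L_S)-p\ln\det(I+L).
\end{equation}
At the start of the path $\Phi_p\to0$. At its end $\ln\det(I+L_S)-\sum_{i\in S}h_i\to\ell(S)$ for every $S$. The terms linear in $h$ cancel in (\ref{Phi}), so $\Phi_p\to G(p)$.

Let $T=V\setminus S$. Since $(I+L)^{-1}=I-K$, block inversion gives
\begin{equation}\label{schur}
L_S(I+L_S)^{-1}=K_S+K_{ST}(I-K_T)^{-1}K_{TS}.
\end{equation}
The diagonal entries on the left are the derivatives of $\ln\det(I+L_S)$. The term $K_S$ cancels on average against the last term of (\ref{Phi}). Hence
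\begin{equation}\label{dPhi}
d\Phi_p=\E_p\sum_{i\in S}K_{iT}(I-K_T)^{-1}K_{Ti}\;dh_i\ \ge0 ,
\end{equation}
and the integral of this expression is $G(p)$. In particular $G\ge0$.

Apply the same formula to $\Sigma^{-1}$, along the path $-h$ run backwards. This replaces $L$ by $L^{-1}$, $K$ by $I-K$, and $G(p)$ by $G(1-p)$. Adding the two formulas gives the exact identity
\begin{equation}\label{identity}
G(p)+G(1-p)=\int\E_p\sum_{i\in S}K_{iT}\big[(I-K_T)^{-1}+K_T^{-1}\big]K_{Ti}\;dh_i .
\end{equation}
The matrix in brackets is at least $4I$, because $1/(1-x)+1/x\ge4$ on $(0,1)$. For $i\neq j$, the event $i\in S$, $j\in T$ has probability $p(1-p)$. On the path of minimizers we obtain
\[
G(p)+G(1-p)\ge4p(1-p)\,\mathcal W .
\]
Integration over $p$ gives $\int_0^1G\,dp\ge\mathcal W/3$. By (\ref{W}), this says that $C\ge\frac23C^*$.

\medskip
\emph{The closed form.} Restrict $h$ to $(s,\dots,s)$ and put
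\begin{equation}\label{N}
K(s)=e^s\Sigma(I+e^s\Sigma)^{-1},\qquad p(s)=\frac1n\tr K(s),\qquad N(s)=K(s)-p(s)I .
\end{equation}
The minimum defining $U_0(p)$ is attained where $p(s)=p$. We write $\|\cdot\|$ for the Frobenius norm. Then $n\,dp/ds=\tr(K-K^2)=np(1-p)-\|N\|^2$, and so
\[
-p(1-p)U_0''=np(1-p)\frac{ds}{dp}-n=\|N\|^2\frac{ds}{dp}.
\]
As before, $U_0$ is concave and
\begin{equation}\label{A}
\int_0^1U_0\,dp=\frac{\mathcal A}2,\qquad\mathcal A=\int_{-\infty}^{\infty}\|N(s)\|^2ds .
\end{equation}
With $\sigma(s)=1/(1+e^{-s})$ and $x_a=\ln\lambda_a$, we have $\|N\|^2=\frac1{2n}\sum_{a,b}[\sigma(s+x_a)-\sigma(s+x_b)]^2$. Integrating the elementary identity
\[
[\sigma(s+x)-\sigma(s)]^2=[\sigma(s+x)-\sigma(s)]\coth(x/2)-\sigma'(s+x)-\sigma'(s)
\]
gives
\begin{equation}\label{psi}
\psi(x):=\int_{-\infty}^\infty[\sigma(s+x)-\sigma(s)]^2ds=x\coth(x/2)-2 .
\end{equation}
The bracket in (\ref{sp}) is $\psi(x_a-x_b)$. Hence $\Csp=\frac{n+1}4\mathcal A=\frac{n+1}2\int_0^1U_0\,dp\ge C^*$.

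Call $\Sigma$ \emph{homogeneous} if each of its powers has constant diagonal. This holds whenever the symmetries of the system act transitively on the nodes. For (\ref{cov}) it also holds whenever the number of closed walks of each length is the same at every node. In the homogeneous case $K(s)$, being a polynomial in $\Sigma$, has constant diagonal. The scalar rescaling is then optimal, and $C^*=\Csp$.

\medskip
\emph{Sharpness.} Take $n=2r$ and $\Sigma=I+(t-1)\Pi$, where $\Pi$ is an orthogonal projection of rank $r$ with constant diagonal. All these covariances are homogeneous and have the same spectrum. As $t\to\infty$ at fixed $n$,
\[
\ell(S)=\operatorname{rank}(\Pi_S)\ln t+O(1),\qquad \Csp\sim n(n+1)\ln t/16 .
\]
First let $\Pi$ average within $r$ disjoint pairs of nodes. Then $G(p)\sim rp(1-p)\ln t$, and $C/\Csp\to2/3$. For $r=2$ this is the dynamics (\ref{dyn}) on the four-cycle as $g\to1/2$.

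Next let $r$ be odd, and let $\Pi$ project on the Fourier modes $|k|\le(r-1)/2$ of a ring. Vandermonde's determinant gives $\operatorname{rank}\Pi_S=\min(|S|,r)$. Then $C\sim n^2\ln t/16$, and $C/\Csp\to n/(n+1)$. We have proved the following.

\medskip\noindent
\textbf{Theorem 1.} \emph{Every Gaussian system with positive definite covariance satisfies}
\begin{equation}\label{main}
\tfrac23\,C^*\le C\le C^*\le\Csp .
\end{equation}
\emph{The constants $2/3$ and $1$ are optimal. For homogeneous systems $C^*=\Csp$, and no pair of bounds that depend only on the eigenvalues can enclose $C$ within a factor smaller than $3/2$ on this whole class.}
\medskip

In particular $\frac45C^*$ is always within $20\%$ of $C$.

\section{ACCURACY OF THE CLOSED FORM}

The ratio $2/3$ arose from strongly bound pairs of nodes. Without homogeneity the ratio $C/\Csp$ can even vanish, as it does for a diagonal $\Sigma$ with unequal entries. We now show that strong pairs and unequal nodes are the only obstacles to the accuracy of (\ref{sp}). To measure both, for $\Sigma$ not a multiple of $I$ we define
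\begin{equation}\label{delta}
Q(N)=\sum_iN_{ii}^2+\sum_{i\ne j}N_{ij}^4,\qquad\mathcal Q=\int_{-\infty}^\infty Q(N(s))\,ds,\qquad\delta=\frac{\mathcal Q}{\mathcal A}\in[0,1].
\end{equation}
We call $\delta$ the localization index. By (\ref{KL}) the error $U_0-G$ is a relative entropy. We estimate it by revealing the nodes one at a time, in the spirit of stochastic localization \cite{Eld}.

\medskip\noindent
\textbf{Lemma.} \emph{Let $0<a<1/2$ and $\eta>0$. There are constants $c_0(a)>0$ and $b(a,\eta)$, independent of $n$, with the following property. If $p$ and all the eigenvalues of a symmetric matrix $K$ lie in $[a,1-a]$, then $N=K-pI$ satisfies}
\[
c_0\,Q(N)\le\mathcal D(\mu_p\|\nu_K)\le\eta\|N\|^2+b\,Q(N).
\]

\emph{Proof.} Below, $c$ denotes constants that depend only on $a$. Draw $S$ from $\mu_p$ and reveal its nodes in an independent uniform order. When node $l$ is revealed, the conditional law under $\nu_K$ is determinantal on the other nodes, with kernel
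\begin{equation}\label{update}
K'_{ij}=K_{ij}-\xi K_{il}K_{jl},\qquad
\xi=\begin{cases}1/K_{ll}&l\in S,\\ 1/(K_{ll}-1)&l\notin S.\end{cases}
\end{equation}
For $l\notin S$ this is (\ref{schur}). The other case follows because the complement of a set with law $\nu_K$ has law $\nu_{I-K}$. Each step takes a principal submatrix of $L$ or of $L^{-1}$, so the spectrum of the kernel stays in $[a,1-a]$. For a given $l$ we have $1\le|\xi|\le1/a$ and
\[
|\E\xi|=\frac{|N_{ll}|}{K_{ll}(1-K_{ll})}\le c|N_{ll}| .
\]

Consider the current matrix $N$ when $m$ nodes remain. Put $d_i=N_{ii}$, $M_{ij}=N_{ij}^2$ for $i\ne j$, and $M_{ii}=0$, so that $Q=|d|^2+\|M\|^2$. The row sums of $M$ are at most one, and hence so is its operator norm. Let $\Delta_m$ and $Q_m$ be the expectations of $|d|^2$ and $Q$ at this stage. The relative entropy of two Bernoulli laws with parameters $p,x\in[a,1-a]$ lies between $2(p-x)^2$ and $c(p-x)^2$. The chain rule therefore gives
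\begin{equation}\label{chain}
2\sum_{m=1}^n\frac{\Delta_m}m\le\mathcal D(\mu_p\|\nu_K)\le c\sum_{m=1}^n\frac{\Delta_m}m .
\end{equation}

We bound the expected changes in one step, summed over the $m$ choices of $l$. Deleting row and column $l$ removes in total $|d|^2$ from $|d|^2$ and $2\|M\|^2$ from $\|M\|^2$. A surviving term $d_i^2$ changes by $-2\xi d_iM_{il}+\xi^2M_{il}^2$. The first part contributes at most $c\sum_{i,l}|d_i|M_{il}|d_l|\le c|d|^2$ in absolute value. The second contributes between $\|M\|^2$ and $c\|M\|^2$.

For distinct $i,j,l$, the expected change of $N_{ij}^4$ is at most, in absolute value,
\[
c\,\big(|d_l|\,|N_{il}N_{jl}|\,|N_{ij}|^3+M_{ij}M_{il}M_{jl}+M_{il}^2M_{jl}^2\big).
\]
Here the term cubic in $\xi$ has been absorbed into its two neighbours. The first term in the parentheses is at most $d_l^2M_{il}M_{ij}+M_{jl}M_{ij}^2$, whose sum is at most $Q$. The second sums to $\tr M^3\le\|M\|^2$, and the third sums to at most $\|M\|^2$. Dividing by $m$, and fixing $c$ large enough, we get
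\begin{equation}\label{rec}
|Q_{m-1}-Q_m|\le\frac cm\,Q_m,\qquad\Delta_{m-1}\ge\Big(1-\frac cm\Big)\Delta_m+\frac{Q_m}m .
\end{equation}

For the upper bound, (\ref{rec}) gives $\Delta_m\le Q_m\le(n/m)^cQ_n$. So for $0<\zeta<1$ the terms of (\ref{chain}) with $m\ge\zeta n$ total at most $c\,\zeta^{-c-1}Q_n$.

For the remaining terms we return to the original $K$ and $N$. Let $R$ be the revealed set and $P$ the diagonal projection on $R\setminus S$. The updates (\ref{update}) are successive Schur complements, so the current diagonal entry at $l$ is $K_{ll}-K_{lR}(K_R-P)^{-1}K_{Rl}$. Since $K_R-P=(K_R-\frac12I)+(\frac12I-P)$, the inverse has operator norm at most $1/a$. The current value of $d_l^2$ is therefore at most $c\sum_jN_{lj}^2$. The node revealed at any given step is uniform in $V$, so $\Delta_m/m\le c\|N\|^2/n$. The terms with $m<\zeta n$ thus total at most $c\,\zeta\|N\|^2$, and we choose $\zeta$ with $c\,\zeta\le\eta$.

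For the lower bound, note that $\mathcal D$ and $Q$ are additive under direct sums. By taking copies of $K$ we may assume that $n\ge4c$ and that $4$ divides $n$, with $c$ as in (\ref{rec}). Then $\prod_{n/2<m\le n}(1-c/m)\ge4^{-c}$. By (\ref{rec}), $Q_m\ge4^{-c}Q_n$ for $m\ge n/2$, and hence $\Delta_m\ge16^{-c}Q_n/4$ for $n/2\le m\le3n/4$. Inserting this in (\ref{chain}) completes the proof. $\square$

\medskip
\emph{Bounded condition number.} Suppose that $\lambda_{\max}/\lambda_{\min}\le\kappa$, and let $0<\eta<1/2$. When $p(s)\in[\eta,1-\eta]$, the Lemma applies to $K(s)$ with $a=\eta/\kappa$. Moreover $dp/ds\le1/4$. For the other values of $p$ we use $U_0-G\le\max U_0\le\mathcal A$, which follows from concavity and (\ref{A}). Integration of $U_0-G$ gives
\begin{equation}\label{bounded}
2\int_0^1G\,dp\ge(1-5\eta)\,\mathcal A-b\,\mathcal Q,
\end{equation}
where $b$ depends only on $\kappa$ and $\eta$.

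For the opposite direction, note that $\sigma'$ varies by a factor at most $\kappa$ on an interval of length $\ln\kappa$. Thus $dp/ds$ and the difference quotients of $\sigma$ between the points $s+x_a$ are all within a factor $\kappa$ of $p(1-p)$. The measure $\|N\|^2ds$ is then within a factor $\kappa^3$ of a fixed multiple of $p(1-p)\,dp$. So the range $p\notin[\eta,1-\eta]$ carries at most a fraction $6\kappa^6\eta^2$ of $\mathcal A$. On that range we use $Q\le\|N\|^2$, and elsewhere the lower bound of the Lemma. The result is
\begin{equation}\label{converse}
\delta\le6\kappa^6\eta^2+b'(\kappa,\eta)\,(1-C/\Csp).
\end{equation}

\medskip
\emph{Arbitrary condition number.} We remove the restriction on the condition number from (\ref{bounded}) by cutting the spectrum into windows. Let $\Sigma$ be arbitrary, fix $\Lambda>0$, and put
\[
\Sigma^{(t)}=I+(e^\Lambda-1)K(t),\qquad t\in\mathbb R .
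\]
Each of these matrices has condition number at most $e^\Lambda$. With $L=e^t\Sigma$, Eq.~(\ref{schur}) gives
\[
\frac{\det(I+e^\Lambda L_S)}{\det(I+L_S)}=\det\big[I+(e^\Lambda-1)L_S(I+L_S)^{-1}\big]\ge\det\Sigma^{(t)}_S,
\]
with equality for $S=V$. On the scalar path, therefore, $\Phi_p(t+\Lambda)-\Phi_p(t)\ge G^{(t)}(p)$, where the superscript refers to $\Sigma^{(t)}$. Since $\Phi_p$ increases from $0$ to $G(p)$, integration over $t$ yields
\begin{equation}\label{super}
\Lambda\,G(p)\ge\int_{-\infty}^\infty G^{(t)}(p)\,dt .
\end{equation}

A computation on each eigenvalue shows that the kernel (\ref{N}) of $\Sigma^{(t)}$ is
\[
K^{(t)}(s)=\sigma(s)I+\beta(s)K(t+u(s)),\qquad\beta(s)=\sigma(s+\Lambda)-\sigma(s),\qquad u(s)=\ln\frac{1+e^{s+\Lambda}}{1+e^s}.
\]
So $N^{(t)}(s)=\beta(s)N(t+u(s))$, with $0<\beta<1$. Integrating first over $t$ and then using (\ref{psi}), we obtain
\[
\int\mathcal A^{(t)}dt=\psi(\Lambda)\,\mathcal A,\qquad\int\mathcal Q^{(t)}dt\le\psi(\Lambda)\,\mathcal Q .
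\]
Now integrate (\ref{super}) over $p$ and apply (\ref{bounded}) to each $\Sigma^{(t)}$. Since $\Lambda-2\le\psi(\Lambda)\le\Lambda$,
\[
\frac C{\Csp}\ge\frac{\psi(\Lambda)}\Lambda\,(1-5\eta-b\,\delta)\ge1-\frac2\Lambda-5\eta-b\,\delta ,
\]
where $b$ depends only on $\Lambda$ and $\eta$. Together with (\ref{converse}), this proves the following.

\medskip\noindent
\textbf{Theorem 2.} \emph{For each $\varepsilon>0$ there is a constant $b_\varepsilon$ such that, for every $n$ and every positive definite $\Sigma$ that is not a multiple of $I$,}
\begin{equation}\label{exact}
1-\varepsilon-b_\varepsilon\,\delta\le C/\Csp\le1 .
\end{equation}
\emph{Thus $\delta\to0$ implies $C/\Csp\to1$ along any sequence of such Gaussian systems. If their condition numbers are bounded, the converse holds too.}
\medskip

As a first application, fix the eigenvalues and draw the eigenvectors from the Haar measure on the orthogonal group. This leaves $\mathcal A$ unchanged. The matrix $N$ is traceless and has operator norm at most one. For uniformly random orthonormal vectors $u,v$, the fourth moments on the sphere give
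\[
\E(u^TNu)^2=\frac{2\|N\|^2}{n(n+2)},\qquad\E(u^TNv)^4\le\frac{3\,\E|Nu|^4}{n^2-1}\le\frac{3\|N\|^2}{n(n^2-1)} .
\]
Hence $\E\delta\le5/n$, and (\ref{exact}) gives the next statement.

\medskip\noindent
\textbf{Corollary 1.} \emph{The largest complexity of a Gaussian system with prescribed positive covariance eigenvalues is $(1-o(1))\,\Csp$ as $n\to\infty$, uniformly in the eigenvalues. Haar-random eigenvectors attain this asymptotic value with probability tending to one.}

\section{GRAPHS AND SMALL WORLDS}

We return to the dynamics (\ref{dyn}) and bound $\delta$ by topological quantities. Let $q_i$ be the degrees, with mean $\bar q\ge2$, variance $v$ and maximum $q_{\max}$. Put $B=g^2A^2$ and $z=1/(1+e^s)$, so that $|ds|=dz/[z(1-z)]$ and
\[
K(s)=(1-z)I+E,\qquad E=(1-z)\sum_{l\ge1}z^lB^l .
\]
For $l\ge1$ both $B^l$ and $B-B^l$ are positive semidefinite. The entries of $B^l$, and hence those of $E$, therefore lie in $[0,\gamma]$ with $\gamma=g^2q_{\max}$. Stability gives $\gamma<q_{\max}/\bar q^{\,2}$, because $\|A\|_{\rm op}\ge\bar q$.

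Define $Y=\sum_{l\ge2}\tr B^l/l$ and $\mathcal O=\int\sum_{i\ne j}E_{ij}^2\,ds$, so that $\mathcal O\le\mathcal A$. Keep only the term $l=1$ in $E$, and use that $A^2$ has integer entries and that $\bar q\ge2$. This gives
\begin{equation}\label{O}
\mathcal O\ge\frac16\sum_{i\ne j}B_{ij}^2\ge\frac{g^4}6\sum_iq_i(q_i-1)\ge\frac{g^4}{12}\sum_iq_i^2 .
\end{equation}
Write $E_{ii}=z(1-z)g^2q_i+e_i$. Then $0\le e_i\le\gamma$ and $\int\sum_ie_i\,ds=Y$, so $\int\sum_ie_i^2\,ds\le\gamma Y$. It follows that
\[
\frac Y3\le\sum_{l\ge2}\frac{l-1}{l(l+1)}\tr B^l=\int\|E\|^2ds\le\mathcal O+\frac{g^4}3\sum_iq_i^2+2\gamma Y\le5\,\mathcal O+2\gamma Y .
\]
If $\gamma\le1/12$, we conclude that $Y\le30\,\mathcal O$.

The sum $\sum_iN_{ii}^2$ is at most the sum of the squared deviations of the $E_{ii}$ from any constant. We choose the constant $z(1-z)g^2\bar q$ and use (\ref{O}) again:
\[
\mathcal Q\le\frac{g^4nv}3+2\gamma Y+\gamma^2\mathcal O\le\Big(\frac{4v}{\bar q^{\,2}}+61\gamma\Big)\mathcal O .
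\]
For $\gamma>1/12$ the resulting bound on $\delta$ is trivially true. We have shown the following.

\medskip\noindent
\textbf{Corollary 2.} \emph{For the dynamics (\ref{dyn}) on any simple undirected graph with $\bar q\ge2$, and at any stable coupling,}
\[
\delta\le\frac{4v+61\,q_{\max}}{\bar q^{\,2}} .
\]
\emph{If $v+q_{\max}=o(\bar q^{\,2})$ along a sequence of graphs, then $C/\Csp\to1$ uniformly over all stable couplings. Here $\lambda_a=1/(1-g^2\alpha_a^2)$, where the $\alpha_a$ are the adjacency eigenvalues.}
\medskip

This includes every sequence of regular graphs of growing degree, arbitrarily close to instability. The second moment of the degrees, which was singled out in \cite{DL}, appears here in the error of the spectral formula.

We finally consider the small-world family \cite{WS} simulated in \cite{DL}, in its version with independent links. Let $A_0$ be the ring in which each node has $J/2$ neighbours on either side. Keep each ring link with probability $1-\theta$, and join each other pair with probability $\theta J/(n-1-J)$. Take $\ln n\ll J\ll n$ and $g=w/J$, with $w\in(0,1)$ and $\theta\in[0,1]$ fixed. The statements below hold with probability tending to one.

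By Chernoff's bound all degrees are $(1+o(1))J$. So the dynamics is stable and Corollary 2 applies. The numbers $x_a=-\ln(1-g^2\alpha_a^2)$ are nonnegative and sum to $O(g^2\tr A^2)=O(n/J)$. The function $\psi$ is even, vanishes at zero and has a bounded second derivative. Hence $\psi(x-y)=\psi(x)+\psi(y)+O(xy)$, and
\begin{equation}\label{linear}
\Csp=\frac{n+1}4\tr F(gA)+O(n^2/J^2),\qquad F(y)=\psi\big(\ln(1-y^2)\big).
\end{equation}

The matrix Bernstein inequality \cite{Tro} gives $\Pr(\|A-\E A\|_{\rm op}\ge t)\le2n\exp[-t^2/(2J+2t/3)]$, so this norm is $o(J)$. Also $\|A-\E A\|^2=O(nJ)$ and $\|\E A-(1-\theta)A_0\|=O(J)$. These bounds imply
\[
\tr\,[gA-g(1-\theta)A_0]^4=o(n/J),\qquad\text{while}\qquad\tr(gA_0)^4=O(n/J).
\]
For symmetric matrices $X,X'$ with ordered eigenvalues $y_a,y_a'$ one has $\sum_a|y_a-y_a'|^4\le\tr(X-X')^4$ \cite{Bha}. Moreover $F'(y)=O(|y|^3)$ on compact subsets of $(-1,1)$. By H\"older's inequality, replacing $A$ by $(1-\theta)A_0$ therefore changes the trace in (\ref{linear}) by $o(n/J)$.

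The eigenvalues of $A_0$ are $\sin[(J+1)\pi k/n]/\sin(\pi k/n)-1$ for $-n/2<k\le n/2$. They are bounded in absolute value by $\min(J,n/|k|)$. With $x=\pi kJ/n$, dominated convergence turns the trace into an integral.

\medskip\noindent
\textbf{Corollary 3.} \emph{For the dynamics (\ref{dyn}) on the small-world graph with independent links, with $\ln n\ll J\ll n$, $g=w/J$, and fixed $w\in(0,1)$ and $\theta\in[0,1]$,}
\[
\frac{J\,C}{n^2}\longrightarrow\frac1{4\pi}\int_{-\infty}^\infty F\Big(w(1-\theta)\,\frac{\sin x}x\Big)\,dx\qquad\text{\emph{in probability.}}
\]

Since $F$ increases strictly with $|y|$, this limit decreases strictly with $\theta$. To leading order, rewiring acts exactly like a reduction of the coupling by the factor $1-\theta$, and there is no peak at intermediate rewiring. For spiking networks, simulations have likewise shown that a high small-world index does not ensure complex dynamics \cite{Sha}.

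\section{DISCUSSION}

The proposal of \cite{DL}, that Gaussian complexity can be read from spectra, holds well beyond weak coupling. After optimal rescaling it is correct within a factor $3/2$ for every nonsingular covariance. For the dynamics (\ref{dyn}) on undirected graphs with large and nearly equal degrees it is asymptotically exact, with no rescaling.

Equation (\ref{W}) also gives the measure a pairwise meaning. The matrix $I-K$ is the inverse covariance of the rescaled activities observed through independent unit noise. On the optimal path, $K_{ij}/(1-p)$ is therefore the partial correlation of two such observations. Within a factor $3/2$, the average over subsystems of all sizes is a weighted sum of squared partial correlations of pairs, accumulated over all noise levels. Corollary 1 shows that a high value of $C$ at a given spectrum is not by itself evidence of modular organization, since random eigenvectors are asymptotically optimal.

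Evaluating $\Csp$ takes one diagonalization and a sum of $n^2$ terms. For $C^*$, each value of $U$ is a smooth convex minimization in $n$ variables. As $U$ is concave and nonnegative, the trapezoidal rule on $m$ intervals has relative error at most $2/m$, whatever the value of $n$. The constants of Theorem 1 are final, but our proof of Theorem 2 gives only a slow rate of convergence, and the optimal dependence on $\delta$ remains open.

\begin{thebibliography}{99}
\bibitem{AB} R. Albert and A.-L. Barab\'asi, Rev. Mod. Phys. \textbf{74}, 47 (2002).
\bibitem{TSE} G. Tononi, O. Sporns and G. M. Edelman, Proc. Natl. Acad. Sci. USA \textbf{91}, 5033 (1994).
\bibitem{STE} O. Sporns, G. Tononi and G. M. Edelman, Cereb. Cortex \textbf{10}, 127 (2000).
\bibitem{DL} M. De Lucia, M. Bottaccio, M. Montuori and L. Pietronero, Phys. Rev. E \textbf{71}, 016114 (2005), arXiv:nlin/0411011.
\bibitem{BBB} L. Barnett, C. L. Buckley and S. Bullock, Phys. Rev. E \textbf{79}, 051914 (2009); \emph{A graph theoretic interpretation of neural complexity}, arXiv:1011.5334.
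\bibitem{BZ} J. Buzzi and L. Zambotti, \emph{A probabilistic study of neural complexity}, arXiv:0908.1006; \emph{Approximate maximizers of intricacy functionals}, arXiv:0909.2120.
\bibitem{Ros} F. Rosas, P. A. M. Mediano, M. Gastpar and H. J. Jensen, \emph{Quantifying high-order interdependencies via multivariate extensions of the mutual information}, arXiv:1902.11239.
\bibitem{AUV} M. Adamczyk, R. Ueltzen and J. Vondr\'ak, \emph{Optimal universal sets for submodular functions}, arXiv:2611.23637.
\bibitem{Mor} T. Morita, J. Math. Phys. \textbf{5}, 1401 (1964); P. Soven, Phys. Rev. \textbf{156}, 809 (1967).
\bibitem{For} J. Forster, J. Comput. Syst. Sci. \textbf{65}, 612 (2002); L. Gurvits, Electron. J. Combin. \textbf{15}, R66 (2008).
\bibitem{CCPV} G. C\u{a}linescu, C. Chekuri, M. P\'al and J. Vondr\'ak, in Proc. IPCO (2007); S. Agrawal, Y. Ding, A. Saberi and Y. Ye, in Proc. SODA (2010).
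\bibitem{Free} A. M. Tulino, G. Caire, S. Shamai and S. Verd\'u, IEEE Trans. Inf. Theory \textbf{56}, 1187 (2010); G. W. Anderson and B. Farrell, Adv. Math. \textbf{255}, 381 (2014); M. Haikin, R. Zamir and M. Gavish, Proc. Natl. Acad. Sci. USA \textbf{114}, E5024 (2017).
\bibitem{Lyo} R. Lyons, Publ. Math. IH\'ES \textbf{98}, 167 (2003).
\bibitem{Eld} R. Eldan, Geom. Funct. Anal. \textbf{23}, 532 (2013).
\bibitem{WS} D. J. Watts and S. H. Strogatz, Nature \textbf{393}, 440 (1998).
\bibitem{Tro} J. A. Tropp, Found. Comput. Math. \textbf{12}, 389 (2012).
\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis} (Springer, New York, 1997), Chaps. III and IV.
\bibitem{Sha} M. Shanahan, \emph{On the dynamical complexity of small-world networks of spiking neurons}, arXiv:0808.0088.
\end{thebibliography}
\end{document}
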